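# Stable labelings of continuous-time relaxation processes: an exact criterion for almost all compatibilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Torsello and Pelillo proved that strictly consistent labelings are asymptotically stable for the standard and the normalized continuous-time relaxation models, with no symmetry assumption. We replace strict consistency by a weaker condition, firm consistency, which is decided by the linearization and one further explicit matrix. The condition is sufficient for every compatibility matrix, and it is necessary for every unambiguous labeling. For almost every compatibility matrix on a given undirected neighborhood graph, it is necessary for all labelings. For the normalized model without self-support, we also determine which patterns of ambiguity can be asymptotically stable on an open set of compatibilities: the ambiguous objects must induce a bipartite graph that satisfies a matching condition. A three-label example shows that normalization can also destabilize a labeling that is Liapunov stable for the standard model.

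*Keywords:* Relaxation labeling; Replicator dynamics; Asymptotic stability; Consistency; Normal forms

## 1. Introduction

Relaxation labeling [1] assigns labels to objects by reinforcing the hypotheses that agree with their context. Its intended outputs are the consistent labelings of Hummel and Zucker [2], which are the Nash equilibria of a polymatrix game [3]. Torsello and Pelillo [4] studied two continuous-time versions of the process. The *standard* model is Taylor's multi-population replicator dynamics [5], and the *normalized* model is Maynard Smith's variant of it [6]. Their main result [4, Theorem 4.4] states that every strictly consistent labeling is asymptotically stable for both models.

More is known from evolutionary game theory. If no object supports itself, the standard model preserves volume, and strictness is necessary as well as sufficient [7,8]. If self-support is allowed, evolutionary stability and its weighted versions are sufficient for the standard model, but they are not necessary [5,9]. For the normalized model, strictness is not necessary even without self-support: Hofbauer showed that the mixed equilibrium of a cyclic game with two objects and two labels is asymptotically stable (see [6, Appendix J] and [10, Ch. 11]). Linearization cannot detect such attractors, since the Jacobian along their face has trace zero. We know of no earlier characterization of them for general numbers of objects and labels.

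In this paper we introduce a condition called *firm consistency* and prove that, for either model, it implies asymptotic stability. The converse holds whenever the linearization has no non-zero imaginary eigenvalue, and in particular for every unambiguous labeling (Theorem 4.3). For almost every compatibility matrix on a given undirected neighborhood graph, the converse holds for all labelings (Theorem 4.7). For the normalized model without self-support, we then describe combinatorially the patterns of ambiguity that can be robustly stable (Theorem 4.8), and we put the generic criterion in closed form (Proposition 5.1).

Several of the tools are classical. The ray criterion for non-resonant imaginary eigenvalues is Molchanov's [11]. Its Lotka–Volterra counterpart is the theory of B-matrices [10, Ch. 15], which Cressman and Garay [12] combined with center manifolds to treat neutral mutants. Their work is the closest precedent for our treatment of ties. Hofbauer [13] applied normal forms to the standard two-object model, and we compute normal form coefficients by the projection method of [14]. The contribution here lies in the exactness statements, the classification of ambiguity patterns, and the formula for the normalized model.

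Section 2 fixes the terminology. Section 3 describes the models near an equilibrium and defines firm consistency. The stability theorems are proved in Section 4, first for arbitrary and then for generic compatibilities. Section 5 derives the closed formula, Section 6 works out two examples, and Section 7 concludes.

## 2. Consistency, ties and ambiguity

There are $n$ objects and $m\ge2$ labels. A *labeling* $p=(p_1,\dots,p_n)$ consists of one probability vector on the labels for each object. Given non-negative compatibilities $R=(r_{ij}(\lambda,\mu))$, the *support* of a label and the *mean support* of an object are

$$q_i(\lambda;p)=\sum_{j,\mu}r_{ij}(\lambda,\mu)p_j(\mu),\qquad u_i(p)=\sum_\lambda p_i(\lambda)q_i(\lambda;p).$$

We regard $q$ as a linear map on $\mathbb R^{nm}$. The block $r_{ii}$ is the *self-support* of object $i$.

A labeling $p^*$ is *consistent* if $q_i(\lambda;p^*)\le u_i(p^*)$ for all $i,\lambda$. Its *carriers* are the sets $S_i=\{\lambda:p_i^*(\lambda)>0\}$, and its *face* consists of the labelings that vanish outside the carriers. Object $i$ is *ambiguous* if $|S_i|>1$. A *tie* is a pair $(i,\lambda)$ with $\lambda\notin S_i$ and $q_i(\lambda;p^*)=u_i(p^*)$. A consistent labeling is *strictly consistent* exactly when it has no ambiguous objects and no ties.

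A *neighborhood system* is a symmetric relation $\sim$ on the objects in which every object has a neighbor. Loops $i\sim i$ are allowed. Let $\mathcal R$ be the cone of non-negative $R$ with $r_{ij}=0$ unless $i\sim j$. No relation between $r_{ij}$ and $r_{ji}$ is assumed. "Almost every" refers to Lebesgue measure on $\mathcal R$.

For carriers $S=(S_i)$, let $G_S$ be the graph induced by $\sim$ on the ambiguous objects. A loop counts as an odd cycle. The graph $\widehat G_S$ has $|S_i|-1$ copies of each object $i$, and a copy of $i$ is adjacent to a copy of $j$ whenever $i\sim j$.

Finally, a square matrix $\Gamma$ is *strictly semimonotone* if for every $x\ge0$, $x\ne0$, there is an index $k$ with $x_k>0$ and $(\Gamma x)_k>0$. This can be tested by one linear program for each principal submatrix. It is unaffected by positive scalings of rows and columns, and it holds for the empty matrix.

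## 3. The relaxation processes near an equilibrium

Both models have the form

$$\dot p_i(\lambda)=\theta_i(p)\,p_i(\lambda)\big(q_i(\lambda;p)-u_i(p)\big),\tag{1}$$

with $\theta_i=1$ in the standard model and $\theta_i=1/u_i$ in the normalized model. Statements about the normalized model refer to labelings at which it is defined, that is, where all $u_i>0$. A labeling is an equilibrium if and only if each $q_i$ is constant on $S_i$.

Fix an equilibrium $p^*$. For families $f,g$ of functions on the carriers, put

$$\langle f,g\rangle_i=\sum_{\lambda\in S_i}p_i^*(\lambda)f_i(\lambda)g_i(\lambda),\qquad [f]_i=f_i-\langle1,f\rangle_i .$$

Products of such families are taken entrywise. Let $E_i=\{z_i\in\mathbb R^{S_i}:\langle1,z\rangle_i=0\}$ and $E=\bigoplus_iE_i$. We describe nearby labelings by $X=(z,w)$, where $z\in E$ and

$$p_i(\lambda)=w_{i\lambda}^2\quad(\lambda\notin S_i),\qquad p_i(\lambda)=(1-|w_i|^2)\,p_i^*(\lambda)(1+z_i(\lambda))\quad(\lambda\in S_i).$$

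Then (1) lifts to the analytic system $\dot X=F(X)$ given by

$$\dot z_i=\theta_i\,(1+z_i)\big(q_i-\langle1+z,q\rangle_i\big),\qquad \dot w_{i\lambda}=\tfrac12\theta_i\,w_{i\lambda}\big(q_i(\lambda)-u_i\big).\tag{2}$$

The distance $|p-p^*|$ is comparable to $|z|+|w|^2$. Hence $p^*$ has the same stability properties as the origin of (2). The field $F$ commutes with the sign change of each $w_{i\lambda}$. Its linearization $L$ is the direct sum of the scalars $\frac12\theta_i(q_i(\lambda)-u_i)$, evaluated at $p^*$, and the map

$$J:E\to E,\qquad (Jz)_i=\theta_i(p^*)\,[q(p^*z)]_i .$$

We call $p^*$ *admissible* if it is consistent and $J$ is non-singular with no eigenvalue of positive real part.

**Proposition 3.1.** *Every asymptotically stable labeling is admissible.*

**Proof.** Stability excludes eigenvalues of $L$ with positive real part, which also gives consistency. If $Jz=0$ with $z\ne0$, then $p^*(1+\varepsilon z)$ is an equilibrium for all small $\varepsilon$, so $p^*$ does not attract a neighborhood. □

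Let $p^*$ be admissible. List the imaginary eigenvalues of $J$, with algebraic multiplicity, as $\pm\mathrm i\omega_k$ with $\omega_k>0$. We call these indices $k$ the *modes*. The labeling is *non-resonant* if

$$\sum_kn_k\omega_k\ne0\quad\text{for all integers }n_k\text{ with }0<\sum_k|n_k|\le4.\tag{3}$$

Assume (3), which makes these eigenvalues simple. The *critical indices* are the modes and the ties.

- A mode $k$ carries an eigenvector $v_k$ for $\mathrm i\omega_k$ and a complex variable $\zeta_k$. Its conjugate index $\bar k$ has $v_{\bar k}=\overline{v_k}$, $\zeta_{\bar k}=\overline{\zeta_k}$ and $\omega_{\bar k}=-\omega_k$.
- A tie $k$ carries the unit vector $v_k$ of the $w_k$-axis and a real variable $\zeta_k$. We put $\omega_k=0$ and $\bar k=k$.

The indices $\alpha,\beta,\gamma$ range over the critical indices and their conjugates. Let $\ell_\alpha$ be the functional that gives the $v_\alpha$-component in the spectral decomposition of $L$. Write $B=D^2F(0)$ and $C=D^3F(0)$.

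A map $X=h(\zeta)$ is *equivariant* if its $w$-components vanish outside the ties, and changing the sign of a tie variable $\zeta_k$ changes the sign of $w_k$ and nothing else. The coefficient of each monomial of $h$ must then lie in a *target space*. This space is $E\otimes\mathbb C$ if the monomial is even in every tie variable, $\mathbb Cv_k$ if it is odd in exactly one tie variable $\zeta_k$, and $\{0\}$ otherwise.

**Lemma 3.2.** *There are unique numbers $g_{kl}$, indexed by the critical indices, such that the field*

$$N_k(\zeta)=\zeta_k\Big(\mathrm i\omega_k+\sum_lg_{kl}|\zeta_l|^2\Big)$$

*and some smooth real equivariant map $h=\sum_\alpha\zeta_\alpha v_\alpha+O(|\zeta|^2)$ satisfy*

$$Dh(\zeta)N(\zeta)=F(h(\zeta))+O(|\zeta|^4).\tag{4}$$

*They are given by*

$$g_{kl}=\frac1{\sigma_{kl}}\,\ell_k\big(C(v_k,v_l,v_{\bar l})+B(h_{kl},v_{\bar l})+B(h_{k\bar l},v_l)+B(h_{l\bar l},v_k)\big).\tag{5}$$

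*Here $\sigma_{kl}\in\{1,2,6\}$ is the number of permutations that fix the triple $(k,l,\bar l)$, and $h_{\alpha\beta}$ is the unique solution, in the target space of $\zeta_\alpha\zeta_\beta$, of*

$$\big(\mathrm i(\omega_\alpha+\omega_\beta)-L\big)h_{\alpha\beta}=B(v_\alpha,v_\beta).\tag{6}$$

**Proof.** Both sides of (4) are equivariant, so we compare coefficients within the target spaces. If the quadratic part of $h$ is $\frac12\sum\zeta_\alpha\zeta_\beta h_{\alpha\beta}$, the quadratic terms of (4) give (6). When the target space is $E\otimes\mathbb C$, the operator in (6) is invertible by (3) and the non-singularity of $J$. When it is the axis of a tie, the operator is multiplication by $\pm\mathrm i\omega_l$ for a mode $l$.

For a cubic monomial $\zeta_\alpha\zeta_\beta\zeta_\gamma$, the operator acting on the unknown coefficient of $h$ is $\mathrm i(\omega_\alpha+\omega_\beta+\omega_\gamma)-L$. By (3), it is singular on the target space only for the monomials $\zeta_k|\zeta_l|^2$ and their conjugates. For $\zeta_k|\zeta_l|^2$ its range is the kernel of $\ell_k$, and the left side of (4) contains the additional term $g_{kl}v_k$. Applying $\ell_k$ shows that the equation is solvable exactly when (5) holds. The equations respect complex conjugation, so $h$ can be taken real. □

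We define the *damping matrix* of $p^*$ by

$$\Gamma_{kl}=-2\operatorname{Re}g_{kl}.$$

Rescaling the eigenvectors only multiplies its columns by positive numbers. By uniqueness, it is unchanged by equivariant coordinate changes tangent to the identity.

**Definition.** A labeling is *firmly consistent* for a model if it is admissible and non-resonant, and its damping matrix is strictly semimonotone.

A strictly consistent labeling is firmly consistent for both models, because $J$ and $\Gamma$ are then empty.

When there are no modes, $\Gamma$ has a direct interpretation. Let $y$ be a vector indexed by the ties. Since $J$ is non-singular, there is a unique vector $p(y)$ with the following properties: each $p_i(y)$ sums to one, each tie $k$ has weight $y_k$, all other labels outside the carriers have weight zero, and $q_i(\cdot\,;p(y))$ takes a constant value $c_i(y)$ on $S_i$. It is affine in $y$, and $p(0)=p^*$.

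**Proposition 3.3.** *If $p^*$ is admissible and has no modes, then for every tie $k=(i,\lambda)$*

$$(\Gamma y)_k=\theta_i(p^*)\big(c_i(y)-q_i(\lambda;p(y))\big).\tag{7}$$

**Proof.** The right side is linear in $y$; call it $(\Gamma'y)_k$. Put $y_k=\zeta_k^2$, and let $h(\zeta)$ be the point with $w_k=\zeta_k$ that represents $p(y)$. At this point (2) gives $\dot z=0$. Since $u_i=c_i(y)+O(|y|^2)$, it also gives $\dot w_k=-\frac12\zeta_k(\Gamma'y)_k+O(|\zeta|^5)$. The $z$-component of $h$ is a smooth function of $y$, so (4) holds with $g=-\Gamma'/2$. Uniqueness gives $\Gamma=\Gamma'$. □

## 4. The stability properties of the models

We begin with two lemmas that are versions of classical results [11], [10, Ch. 15]. Proofs are included because we need the real and the complex variables together. A *ray of rate $\kappa$* for $\Gamma$ is a probability vector $x$ such that $(\Gamma x)_k=-\kappa$ whenever $x_k>0$.

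**Lemma 4.1.** *If $\Gamma$ is not strictly semimonotone, it has a ray of rate $\kappa\ge0$.*

**Proof.** Choose $x\ge0$, $x\neq0$, such that $(\Gamma x)_k\le0$ on $P=\{k:x_k>0\}$, with $P$ minimal. Let $\Gamma_P$ be the principal submatrix on $P$. If $\Gamma_Px=0$, normalize $x$.

Otherwise, every $y\in\mathbb R^P$ with $\Gamma_Py\le0$ is non-negative. Indeed, if $y$ had a negative entry, take the largest $t$ with $x+ty\ge0$. Since $\Gamma_P(x+ty)\le\Gamma_Px$, the vector $x+ty$ is non-zero and contradicts minimality. It follows that $\Gamma_P$ is non-singular and that $-\Gamma_P^{-1}\mathbf 1\ge0$. Normalize this vector. □

**Lemma 4.2.** *Consider a $C^1$ system $\dot\zeta=N(\zeta)+O(|\zeta|^4)$.*

*(a) If $\Gamma$ is strictly semimonotone, the origin is asymptotically stable, and $|\zeta(t)|^2$ has exact order $1/t$ along all nearby non-zero solutions.*

*(b) If $\Gamma$ has a ray of positive rate, the origin is unstable.*

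**Proof.** Put $\rho=\sum_k|\zeta_k|^2$ and $x_k=|\zeta_k|^2/\rho$. Let a prime denote differentiation in the time $\tau$ defined by $d\tau=\rho\,dt$. Then

$$(\log\rho)'=-x\cdot\Gamma x+O(\rho^{1/2}),\qquad x_k'=x_k\big(x\cdot\Gamma x-(\Gamma x)_k\big)+O(x_k^{1/2}\rho^{1/2}).\tag{8}$$

(a) Consider the flow on the simplex obtained by dropping the error term from the second equation. We claim that, for some $T$, all its solutions satisfy $\int_0^Tx\cdot\Gamma x\,d\tau\ge2$.

If not, a weak limit of occupation measures is an invariant measure under which $x\cdot\Gamma x$ has non-positive mean. Some ergodic measure then has mean $\gamma\le0$. Let $\bar x$ be its barycenter. If $\bar x_k>0$, the invariant set $\{x_k>0\}$ has full measure. By Birkhoff's theorem, $\tau^{-1}\log x_k\to\gamma-(\Gamma\bar x)_k$ almost everywhere, and by Poincaré recurrence this limit is zero. So $(\Gamma\bar x)_k\le0$ whenever $\bar x_k>0$, a contradiction.

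The claim, (8) and Gronwall's inequality give $\rho(\tau+T)\le e^{-1}\rho(\tau)$ when $\rho(\tau)$ is small. As $(\log\rho)'$ is bounded, there is a constant $K$ with

$$\rho(\tau)\le Ke^{-(\tau-s)/T}\rho(s)\qquad(0\le s\le\tau).$$

This proves asymptotic stability. It also gives $t=\int_0^\tau ds/\rho(s)\le KT/\rho(\tau)$. The matching lower bound on $\rho$ follows from $\dot\rho=O(\rho^2)$.

(b) Let $x^*$ be a ray of rate $\kappa>0$, let $P=\{k:x_k^*>0\}$, and fix $k_0\in P$. Put

$$e=(x_k-x_k^*)_{k\in P\setminus\{k_0\}},\qquad \eta=(\zeta_k/\sqrt\rho)_{k\notin P},\qquad \delta=|e|^2+|\eta|^2+\rho^{1/2}.$$

By (8), there are a constant matrix $A$ and real constants $\mu_k$ such that

$$e'=Ae+O(\delta),\qquad(|\eta_k|^2)'=2\mu_k|\eta_k|^2+O(|\eta_k|\delta),\qquad(\log\rho)'=\kappa+O(|e|+\delta).$$

Choose $a\in(0,1/4)$ so that $a\kappa$ differs from every $\mu_k$ and from the real part of every eigenvalue of $A$. Put $Y=\rho^{-a}(e,\eta)$. Split $Y=(Y_+,Y_-)$ according to the signs of the $\mu_k-a\kappa$ and the unstable and stable subspaces of $A-a\kappa$. In suitable Euclidean norms, there is $c>0$ such that, for bounded $Y$,

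$$\pm(|Y_\pm|^2)'\ge c|Y_\pm|^2-O(\rho^a).$$

Fix a small $\rho_1$ and consider the box $0<\rho\le\rho_1$, $|Y_\pm|\le1$. In this box $(\log\rho)'\ge\kappa/2$. Solutions cross $|Y_+|=1$ strictly outwards and $|Y_-|=1$ strictly inwards.

Given $\rho_0<\rho_1$, take the closed ball of initial points with $\rho=\rho_0$, $Y_-=0$, $|Y_+|\le1$, and $\zeta_k>0$ for $k\in P$. All these solutions leave the box in finite time. If none reached $\rho=\rho_1$, all would leave through $|Y_+|=1$. The value of $Y_+$ at exit would then be a continuous retraction of the ball onto its boundary, which is impossible. So solutions with arbitrarily small $\rho_0$ reach $\rho_1$. □

### 4.1. Arbitrary compatibilities

**Theorem 4.3.** *The following hold for either model and every $R$.*

*(a) A firmly consistent labeling is asymptotically stable. Convergence is exponential if there are no critical indices. It is $O(t^{-1})$ if there are ties but no modes, and $O(t^{-1/2})$ if there are modes. The last two orders are attained.*

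*(b) An admissible non-resonant labeling whose damping matrix has a ray of positive rate is unstable.*

*(c) An equilibrium at which $J$ has no non-zero imaginary eigenvalue is asymptotically stable if and only if it is firmly consistent.*

**Proof.** For an admissible labeling without critical indices, all eigenvalues of $L$ have negative real part, and convergence is exponential. Otherwise we use the following facts about a local center manifold at an equilibrium with no eigenvalue of positive real part [15, Ch. 2].

- Asymptotic stability or instability on the manifold implies the same property for the full system.
- In the stable case, every nearby solution differs from a solution on the manifold by an exponentially decaying term.
- A graph tangent to the center subspace that satisfies the invariance equation with a fourth-order error agrees with the manifold up to a fourth-order error.

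Let $\pi$ be the spectral projection onto the center subspace, and use $\zeta=(\pi h)^{-1}(\pi X)$ as coordinates on the manifold. By (4) and the third fact, $X=h(\zeta)+O(|\zeta|^4)$ there. Hence $\dot\zeta=N(\zeta)+O(|\zeta|^4)$, and Lemma 4.2 gives (b), the stability in (a), and the bound $O(t^{-1/2})$.

If there are no modes, $|p-p^*|$ is comparable to $|\zeta|^2$ on the manifold, which gives the order $1/t$. If there are modes, apply the same reduction on the invariant subspace $w=0$. Its damping matrix is a principal submatrix of $\Gamma$, and $|p-p^*|$ is comparable to $|\zeta|$ on its center manifold. So the order $t^{-1/2}$ is attained.

For (c), let $p^*$ be asymptotically stable. It is admissible by Proposition 3.1, and (3) is vacuous. If $\Gamma$ were not strictly semimonotone, Lemma 4.1 and (b) would give a ray $x$ of rate zero. By (7), $p(\varepsilon x)$ would then be an equilibrium labeling for every small $\varepsilon>0$. This contradicts asymptotic stability. □

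For an unambiguous labeling $E=\{0\}$, so part (c) always applies. Together with (7), it gives a criterion that is the same for both models.

**Corollary 4.4.** *Let $p^*$ assign the single label $\lambda(i)$ to each object $i$. For either model, $p^*$ is asymptotically stable if and only if it is consistent and the following holds. For every labeling $p\ne p^*$ that uses only the labels $\lambda(i)$ and the ties of $p^*$, some tie $(i,\lambda)$ satisfies*

$$p_i(\lambda)>0\qquad\text{and}\qquad q_i(\lambda;p)<q_i(\lambda(i);p).$$

Theorem 4.4 of [4] is the case in which no such labeling $p$ exists.

### 4.2. Generic compatibilities

Imaginary eigenvalues can persist under all small perturbations within $\mathcal R$. We must therefore show that resonances and rays of rate zero do not persist.

On the face of $p^*$ the unambiguous objects are constant. So (1), restricted to the face, is a product of autonomous systems, one for each connected component of $G_S$. The first lemma handles the non-bipartite components. Its irreducibility argument is familiar from structural controllability [16].

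**Lemma 4.5.** *Let $H$ be a connected non-bipartite graph on $d$ vertices, with loops allowed. Let the matrix $W$ have independent indeterminates $W_{ab}$ at the adjacent ordered pairs, and zeros elsewhere. Put $\chi(t)=\det(t-W)$. If $\det W\not\equiv0$, then the resultant of $\chi(t)$ and $\chi(-t)$ is not identically zero.*

**Proof.** Suppose that $\chi=f_1f_2$ with non-constant $f_1,f_2\in\mathbb R[t,W]$. The factors are homogeneous and may be taken monic in $t$. Each indeterminate $W_{ab}$ has degree one in $\chi$, so it occurs in exactly one factor. Hence no cancellation occurs in the product $f_1f_2$.

Two indeterminates in the same row therefore belong to the same factor. So do $W_{ab}$ and $W_{ba}$ for $a\ne b$. Otherwise the monomial $t^{d-2}W_{ab}W_{ba}$ of $\chi$ would force $\chi$ to contain $t^{d-1}W_{ab}$. By connectedness, one factor contains all the indeterminates. The other is then a power of $t$, contrary to $\det W\not\equiv0$.

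Thus $\chi$ is irreducible. An odd cycle of length $s$ contributes a monomial of degree $d-s$ in $t$, so $\chi(-t)\ne\pm\chi(t)$. The two polynomials are therefore coprime, and Gauss's lemma gives the claim. □

The next lemma supplies test matrices.

**Lemma 4.6.** *Fix a labeling $p^*$ with carriers $S$.*

*(a) Let $W:E\to E$ be linear, with blocks $W_{ij}=0$ unless $i\sim j$. There is a real $R$ respecting $\sim$ for which $p^*$ is consistent without ties, $u_i(p^*)=1$ for all $i$, and $J=W$ in both models. If $W$ is small, $R$ is interior to $\mathcal R$.*

*(b) Let $D$ be a union of bipartite components of $G_S$ whose copies in $\widehat G_S$ have a perfect matching. Then $W$ can be chosen on $D$, arbitrarily small, so that the normalized system on $D$ has a non-resonant imaginary spectrum and $\Gamma+\Gamma^{\mathsf T}$ is positive definite.*

**Proof.** (a) Let $n_i$ be the number of neighbors of $i$. For $\mu\in S_j$, let $\mathbf 1_\mu$ be its indicator function and put $e_{j\mu}=\mathbf 1_\mu/p_j^*(\mu)-1\in E_j$. For $i\sim j$ define

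$$r_{ij}(\lambda,\mu)=\begin{cases}1/n_i+(W_{ij}e_{j\mu})(\lambda)&\text{if }\lambda\in S_i,\ \mu\in S_j,\\ 1/(2n_i)&\text{otherwise.}\end{cases}$$

On the face, $q_i=1+(Wz)_i$ on $S_i$ and $q_i=1/2$ off $S_i$. All the assertions follow.

(b) Choose an orthonormal basis of each $E_i$ for $\langle\cdot,\cdot\rangle_i$. The matching groups the coordinates on $D$ into pairs $(\xi_k,\eta_k)$ that belong to distinct neighboring objects. Let $W$ be the linear field

$$\dot\xi_k=-\omega_k\eta_k,\qquad\dot\eta_k=\omega_k\xi_k,$$

where the $\omega_k>0$ are small and rationally independent. Then $u_i=1+b_i$, where $b_i=\langle z,Wz\rangle_i$ and $\sum_{i\in D} b_i=0$.

We use the relative entropy, the usual tool for zero-sum games [10]:

$$V=\sum_{i\in D}\sum_{\lambda\in S_i} p_i^*(\lambda)\log\frac{p_i^*(\lambda)}{p_i(\lambda)}=\frac12\sum_k(\xi_k^2+\eta_k^2)+O(|z|^3).$$

Along the normalized model,

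$$\dot V=\sum_{i\in D}\frac{b_i}{1+b_i}=-\sum_{i\in D}\frac{b_i^2}{1+b_i}.$$

Scale the eigenvectors so that $\zeta_k=\xi_k+\mathrm i\eta_k$ to first order, and write $\zeta_k=\sqrt{I_k}\,e^{\mathrm i\varphi_k}$. By (4), $D(V\circ h)N=\dot V\circ h+O(|\zeta|^5)$. If $V_4$ is the quartic part of $V\circ h$, the quartic terms of this identity are

$$-\tfrac12I\cdot\Gamma I+\sum_k\omega_k\frac{\partial V_4}{\partial\varphi_k}=-\sum_{i\in D}\Big(\sum_{k\text{ at }i}\pm\tfrac12\omega_kI_k\sin2\varphi_k\Big)^2 .$$

Each pair $k$ occurs at two objects. Averaging over the angles gives $I\cdot\Gamma I=\frac12\sum_k\omega_k^2I_k^2$. Hence $\Gamma+\Gamma^{\mathsf T}=\operatorname{diag}(\omega_k^2)$. □

We can now prove the main result.

**Theorem 4.7.** *Fix $n$, $m$, a neighborhood system and one of the two models. For almost every $R\in\mathcal R$, a labeling is asymptotically stable if and only if it is firmly consistent.*

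**Proof.** Sufficiency is Theorem 4.3(a). For necessity, we may fix the carriers $S$, since there are finitely many choices. By Proposition 3.1, we may assume that some $R$ has an admissible labeling with these carriers. Its map $J$ is non-singular. So Lemma 4.5 applies to the copies of each non-bipartite component of $G_S$, and Lemma 4.6(b) applies to the union $D$ of the bipartite components.

Choose $W$ on $D$ as in Lemma 4.6(b). On the other components, choose it with non-zero determinant and non-zero resultant. Let $R^0$ be the matrix given by Lemma 4.6(a).

The equilibrium conditions on the face form a square linear system. An admissible labeling with carriers $S$ is its unique solution $p^S(R)$, which is a rational function of $R$. In fixed affine coordinates on the face, the Taylor coefficients of (1) at $p^S(R)$ are rational in $R$ as well.

On $D$, the linearization exchanges the two classes of the bipartition, so its spectrum has the form $\{\pm\mu_k\}$. Consider the following functions of $R$:

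1. the differences $q_i(\lambda)-u_i$ at $p^S(R)$, for $\lambda\notin S_i$;
2. the resultants of Lemma 4.5, for the non-bipartite components;
3. the product of the sums $\sum_kn_k\mu_k$ over all integer vectors with $0<\sum_k|n_k|\le4$.

The last product is invariant under permutations and sign changes of the $\mu_k$, so it is a polynomial in the coefficients of the characteristic polynomial. Thus all these functions are rational. None vanishes at $R^0$, so all are non-zero almost everywhere.

For such an $R$, an admissible labeling with carriers $S$ has no ties and no modes outside $D$. On $D$ its spectrum is imaginary, by admissibility and symmetry, and it is non-resonant. If $D$ is empty, the labeling is firmly consistent, and we are done.

Suppose that $D$ is non-empty. Its objects have no self-support. In log-ratio coordinates the standard model on $D$ is therefore divergence-free, and the labeling is not asymptotically stable (this is the argument of [7]). It remains to treat the normalized model.

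Let $\Omega$ be the set of complex matrices respecting $\sim$ at which $p^S(R)$ is uniquely defined, all $u_i\ne0$, and the product in item 3 is non-zero. It is the complement of a proper algebraic subset, and hence is connected.

Locally on $\Omega$, we can choose $\mu_k$ and eigenvectors $v_k,v_{\bar k}$ for $\pm\mu_k$ holomorphically. With $\pm\mu_k$ in place of $\pm\mathrm i\omega_k$, formulas (5) and (6) define a holomorphic matrix $-(g_{kl}+g_{\bar kl})$. At a real admissible labeling, with conjugate eigenvectors, this matrix is $\Gamma$. Other choices only permute the indices and multiply the columns by non-zero factors.

The product of the principal minors of this matrix is therefore defined locally up to a nowhere vanishing holomorphic factor. It is non-zero at $R^0$, where $\Gamma+\Gamma^{\mathsf T}$ is positive definite. By connectedness and the identity theorem, it does not vanish identically on any open subset of $\Omega$. Its real zeros thus form a null set.

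Outside this null set, $\Gamma$ has no ray of rate zero. By Lemma 4.1 and Theorem 4.3(b), asymptotic stability then forces $\Gamma$ to be strictly semimonotone. □

Without self-support, the standard model has no asymptotically stable ambiguous labeling. The next theorem identifies the ambiguity that the normalized model can sustain robustly.

**Theorem 4.8.** *Suppose that the neighborhood system has no loops, and fix carriers $S$. Let $\mathcal A_S$ be the set of $R\in\mathcal R$ for which the normalized model has an asymptotically stable labeling with carriers $S$. If $G_S$ is bipartite and $\widehat G_S$ has a perfect matching, then $\mathcal A_S$ has non-empty interior. Otherwise $\mathcal A_S$ is a null set.*

**Proof.** Suppose that both conditions hold, and take $R^0$ in the interior of $\mathcal R$ from Lemma 4.6. For nearby $R$, the labeling $p^S(R)$ remains consistent without ties. Its eigenvalues remain imaginary, because they are simple and the spectrum is invariant under $\mu\mapsto-\bar\mu$. Condition (3) and the positive definiteness of $\Gamma+\Gamma^{\mathsf T}$ also persist. So Theorem 4.3(a) applies.

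Conversely, suppose that $\mathcal A_S$ is not null. By the preceding proof, it contains an $R$ whose stable labeling has no imaginary eigenvalues on the non-bipartite components. On such a component $J$ has trace zero, so it would have an eigenvalue of positive real part. Hence $G_S$ is bipartite. Since $J$ is non-singular, its block from one class to the other is square and non-singular. A non-zero term in the determinant of that block gives a perfect matching of $\widehat G_S$. □

For instance, consider a rectangular four-neighbor grid with an even number of pixels. For an open set of compatibilities, the normalized model has an attractor that gives positive weight to every label at every pixel. If instead all distinct objects are neighbors, then for almost every $R$ an asymptotically stable labeling has either no ambiguous object or exactly two, with carriers of equal size.

## 5. Computing the damping matrix

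We now evaluate $\Gamma$ in the case that arises in Theorems 4.7 and 4.8. Consider the normalized model at an admissible non-resonant labeling without ties, and suppose that $G_S$ is bipartite, with classes $U$ and $U'$. There are real bases $(\phi_k)$ of $\bigoplus_{i\in U}E_i$ and $(\psi_k)$ of $\bigoplus_{i\in U'}E_i$ such that

$$J\phi_k=\omega_k\psi_k,\qquad J\psi_k=-\omega_k\phi_k .$$

We take $v_k=\frac12(\phi_k-\mathrm i\psi_k)$. In this section $j,k,l$ all denote modes.

Put $a_i(f)=\langle1,q(p^*f)\rangle_i/u_i(p^*)$ and

$$Q(f,g)_i=(J[fg])_i-a_i(f)(Jg)_i-a_i(g)(Jf)_i .$$

Define numbers $s^k_{jl}$ and $t^k_{jl}$ by

$$Q(\phi_j,\phi_l)=\sum_k\omega_ks^k_{jl}\psi_k,\qquad Q(\psi_j,\psi_l)=-\sum_k\omega_kt^k_{jl}\phi_k .$$

Let $d_{kl}$ be the coefficient of $\phi_k$ in $(\langle\phi_k,\phi_l\rangle_i\,\phi_{l,i})_{i\in U}$, plus the coefficient of $\psi_k$ in $(\langle\psi_k,\psi_l\rangle_i\,\psi_{l,i})_{i\in U'}$.

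**Proposition 5.1.** *Under these assumptions,*

$$2(1+\delta_{kl})\Gamma_{kl}=\omega_l^2d_{kl}+\sum_j\frac{\omega_j\omega_k\omega_l\,(\omega_j^2+\omega_k^2-\omega_l^2)\,(s^k_{jl}t^j_{kl}-t^k_{jl}s^j_{kl})}{\big(\omega_j^2-(\omega_k+\omega_l)^2\big)\big(\omega_j^2-(\omega_k-\omega_l)^2\big)}.\tag{9}$$

**Proof.** On the face, use coordinates $f\in E$ with $p_i$ proportional to $p_i^*e^{f_i}$. Then $z=f+\frac12[f^2]+O(|f|^3)$ and

$$\dot f_i=\frac{(Jz)_i}{1+a_i(z)+\langle z,Jz\rangle_i}.$$

In these coordinates $B=Q$, and $Q(\phi_j,\psi_l)=0$. If $f=\sum_k(\xi_k\phi_k+\eta_k\psi_k)$, then $\ell_k(f)=\xi_k+\mathrm i\eta_k$. We compute the real parts of the terms in (5).

The cubic part of $\dot f_i$ consists of $-\langle f,Jf\rangle_i(Jf)_i$ and of terms that involve only the class opposite to $i$. The latter contribute purely imaginary numbers to $\ell_kC(v_k,v_l,v_{\bar l})$. In the former, the terms that place $v_l$ or $v_{\bar l}$ in the first slot cancel each other. The terms that place $v_k$ there give $-\frac14\omega_l^2d_{kl}$.

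The vector $h_{l\bar l}$ is real, so $\ell_kB(h_{l\bar l},v_k)$ is purely imaginary.

For the two remaining terms, let $\varepsilon=1$ for $h_{kl}$ and $\varepsilon=-1$ for $h_{k\bar l}$, and put $\nu=\omega_k+\varepsilon\omega_l$. The $(\xi_j,\eta_j)$-components of the right side of (6) are $\frac14\omega_j(\varepsilon t^j_{kl},s^j_{kl})$. Solving this $2\times2$ system gives components with imaginary part

$$\frac{\nu\omega_j}{4(\omega_j^2-\nu^2)}\,(\varepsilon t^j_{kl},\,s^j_{kl}).$$

The corresponding term $\ell_kB(\cdot,\cdot)$ of (5) therefore has real part

$$\frac{\omega_k}8\sum_j\frac{\varepsilon\nu\omega_j}{\omega_j^2-\nu^2}\,(t^k_{jl}s^j_{kl}-s^k_{jl}t^j_{kl}).$$

Add these contributions for $\varepsilon=\pm1$ to the cubic one, and multiply by $-2/\sigma_{kl}=-2/(1+\delta_{kl})$. This gives (9). □

With a single mode, the sum in (9) vanishes and $d_{11}>0$. This recovers the local stability in Hofbauer's two-label case.

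## 6. Examples

### 6.1. An unambiguous labeling with ties

Take one object with three labels and

$$r_{11}=\begin{pmatrix}1&1&1\\1&0&4\\1&1&0\end{pmatrix}.$$

The labeling $(1,0,0)$ has two ties, and (7) gives

$$\Gamma=\begin{pmatrix}1&-3\\0&1\end{pmatrix}.$$

This matrix is strictly semimonotone, so the labeling is asymptotically stable for both models. It is not strictly consistent. It is not evolutionarily stable either, since $y\cdot\Gamma y<0$ at $y=(1,1)$.

### 6.2. Two objects with three labels

Let $\phi_1=(1,-1,0)^{\mathsf T}$, $\phi_2=(1,1,-2)^{\mathsf T}$ and $M=2\phi_1\phi_1^{\mathsf T}+\phi_2\phi_2^{\mathsf T}$. For $0\le c\le4$, take the non-negative compatibilities

$$r_{11}=r_{22}=0,\qquad r_{12}=12\cdot\mathbf 1\mathbf 1^{\mathsf T}-M+c\,\mathbf 1\phi_2^{\mathsf T},\qquad r_{21}=12\cdot\mathbf 1\mathbf 1^{\mathsf T}+M .$$

The uniform labeling is consistent. The game is strategically equivalent to a zero-sum game. The standard model does not depend on $c$ and conserves the relative entropy, so the labeling is Liapunov stable for it.

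For the normalized model, place $\phi_k$ on the first object and let $\psi_k$ be the same vector on the second. The frequencies are $\omega_1=1/9$ and $\omega_2=1/6$, which satisfy (3). We have

$$[\phi_1^2]=\tfrac13\phi_2,\qquad[\phi_1\phi_2]=\phi_1,\qquad[\phi_2^2]=-\phi_2,$$

and the only non-zero value of the $a_i$ on the basis vectors is $a_1(\psi_2)=c/6$. Up to symmetry in the lower indices, the non-zero coefficients are

$$s^1_{12}=1,\quad t^1_{12}=1-\tfrac c6,\quad s^2_{11}=t^2_{11}=\tfrac13,\quad s^2_{22}=-1,\quad t^2_{22}=-1-\tfrac c3,\quad d_{11}=\tfrac43,\quad d_{22}=4 .$$

Formula (9) gives

$$\Gamma=\begin{pmatrix}(28-9c)/6804&0\\ c/378&1/36\end{pmatrix}.$$

For $c<28/9$, the labeling is firmly consistent and hence asymptotically stable. For $c>28/9$, the vector $(1,0)$ is a ray of positive rate, so the labeling is unstable. The linearization is the same for all $c$.

## 7. Conclusions

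Firm consistency extends strict consistency and implies asymptotic stability for both continuous-time relaxation models. It is an exact criterion for all unambiguous labelings, and for all labelings once a null set of compatibility matrices is excluded. For an individual matrix, the results leave only one case undecided. This is an admissible labeling with modes whose frequencies are resonant, or whose damping matrix has a ray of rate zero and none of positive rate.

Without self-support, the normalized model can converge robustly to ambiguous labelings, and Theorem 4.8 lists the possible patterns. Under an Euler step of size $h>0$, a mode has the multiplier $1+\mathrm ih\omega_k$, whose modulus exceeds one. These attractors are therefore unstable for every Euler discretization, including the classical scheme of [1].
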